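\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\K{\mathcal{K}^r}
\def\D{\mathcal{D}}
\def\I{\mathcal{I}}
\def\Q{\mathcal{Q}}
\def\V{\mathcal{V}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}

\begin{document}

\title{From Zero Patterns to Sharp Consistency Widths:\\
The Exact Error Order of Quantized Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far apart two bounded low-rank matrices can be when their dithered quantized samples agree. Consider $n_1\times n_2$ matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$, sampled at $m\leq n_1n_2/2$ random positions and quantized with resolution $\Delta$. Put $d=r(n_1+n_2)$. Eamaz, Yeganegi, and Soltanalian proved, up to logarithms, uniform error bounds of order $(d/m)^{1/2}$ in mean absolute error and, for one-bit data, $(d/m)^{1/4}$ in root mean square error. We show that, with high probability, the worst mean absolute error has order exactly $(d/m)(\alpha+\Delta\log(e+\alpha m/(\Delta d)))$ and the worst root mean square error has order exactly $\sqrt{\alpha(\alpha+\Delta)d/m}$, both capped at $\alpha$. These are two cases of one formula, which holds with universal constants for every entrywise $p$-norm, every resolution, and every level of disagreement between the samples. In particular, every consistent solver is minimax optimal in Frobenius norm, for all matrices at once and with no logarithmic loss. We also obtain a quasi-isometric embedding with optimal additive distortion. The main tool is a covering bound for low-rank matrices in weighted entrywise norms, proved by a quantitative form of the polynomial method for zero patterns.
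\end{abstract}

\section{Introduction}
A matrix of low rank has far fewer degrees of freedom than entries, so it can often be inferred from a small random sample \cite{CR}. In applications the sampled values are usually stored with a few bits, and sometimes with only one \cite{DPBW}. Exact recovery is then impossible, and the question becomes how quickly the uncertainty shrinks as samples are added.

Dithering, the addition of a random offset before rounding, lets even a coarse quantizer carry information about amplitudes. Once the positions and the dithers are drawn, they divide the admissible matrices into cells whose members produce the same data. A solver is called \emph{consistent} if it returns a member of the correct cell. The largest diameter of a cell is therefore the best guarantee that can hold for all matrices and all consistent solvers. This paper finds that diameter up to universal constants.

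\subsection{Related Works}
For Gaussian and subgaussian measurements, consistent reconstruction and quantized embeddings are well developed. Jacques \cite{J16} showed that the uniform error of consistent reconstruction from Gaussian measurements decays like $1/m$ up to logarithms, and he established quasi-isometric embeddings in \cite{J17}. Chen and Yuan \cite{CY} attain near-optimal rates by projected gradient descent. Entry sampling lies outside these results, because a low-rank matrix can concentrate on entries that are never observed.

The closest work is that of Eamaz, Yeganegi, and Soltanalian \cite{EYS}, which continues their study \cite{EYS0}. Let $\K$ be the set of $n_1\times n_2$ matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$, and let $d=r(n_1+n_2)$. Write $\|\cdot\|_{L_p}$ for the entrywise $p$-norm normalized by the number of entries, and $\D(\X,\Y)$ for the mean absolute difference of the quantized samples. Proposition~1 of \cite{EYS}, in the form used there for recovery, gives
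\begin{equation}\label{old}
\sup_{\X,\Y\in\K}\big|\D(\X,\Y)-\|\X-\Y\|_{L_1}\big|\lesssim\varepsilon(\alpha+\Delta)
\quad\text{if}\quad
m\gtrsim\frac{d}{\varepsilon^{2}}\log\Big(1+\frac{\alpha\sqrt{n_1n_2}}{\Delta\varepsilon}\Big).
\end{equation}
Their Theorem~2 deduces an $L_1$ error of order $(\alpha+\Delta)(d/m)^{1/2}$ for consistent pairs. For one-bit data with dither range of constant order, their Theorem~3 gives an $L_2$ error of order $(d/m)^{1/4}$, and their Theorem~4 adds a Hamming term for inconsistent pairs. These rates omit logarithms.

A second line of work analyzes particular estimators for a matrix fixed in advance. Likelihood methods appear in \cite{DPBW}. Nuclear-norm regularization reaches the minimax Frobenius rate up to logarithms from dithered one-bit or multi-bit data \cite{CWNW,CNW}. Such results do not bound the diameters of the cells.

A third line comes from learning theory. Srebro, Alon, and Jaakkola \cite{SAJ} used Warren's theorem \cite{War} to count the sign patterns of low-rank matrices. Together with the classical bound for consistent classifiers \cite{BEHW}, this count already improves on \cite{EYS}. For one-bit data with dithers in $[-\alpha,\alpha]$, it bounds the $L_1$ error by $C\alpha(d/m)\log(m/d)$, and hence the squared $L_2$ error by $C\alpha^2(d/m)\log(m/d)$. We regard these two upper bounds as known.

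\subsection{Motivations}
The counting argument loses the same logarithm in every norm, and refining the quantizer does not remove it. Yet consistent matrices can differ for two unrelated reasons. They can differ by as much as $2\alpha$ on parts of the matrix that were not sampled. They can also differ slightly on many entries, by sitting in gaps between the random thresholds. We will see that only the second mechanism produces a logarithm, and that it does so only for $p$ close to $1$.

Proving this requires covering a small $L_1$ ball of low-rank matrices by $e^{O(d)}$ balls of half the radius, under an arbitrary weighting of the entries. The usual nets built from the singular value decomposition are adapted to the unweighted Frobenius norm. General covering bounds for polynomial images and varieties \cite{ZK,BP} contain a logarithm of a dimension.

\subsection{Contribution}
Theorem~\ref{main} gives matching upper and lower bounds on the distance between consistent, or nearly consistent, matrices in every $L_p$ norm and at every resolution. The lower bound holds for every choice of sampling positions. Proposition~\ref{embed} sharpens \eqref{old} to an embedding with multiplicative distortion $\varepsilon$ and an additive distortion that is optimal for fixed $\varepsilon$. Theorem~\ref{fixed} shows that the remaining logarithm disappears when one of the two matrices is fixed in advance. Theorem~\ref{onebit} gives the one-bit consequences. All of these results concern arbitrary solvers, and we make no claim about computational cost.

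The new tool is Lemma~\ref{cover}. Its proof adapts the linear independence argument of R\'onyai, Babai, and Ganapathy \cite{RBG} from zero patterns to metric separation. It also borrows the passage to a nearly diagonal matrix by taking products, as in Alon \cite{Alon}, and the square-root moments used in Hellinger testing \cite{Tsy}. The probabilistic part follows the method of local Rademacher complexities \cite{BBM}.

\subsection{Notation}
Let $\I=[n_1]\times[n_2]$, $N=n_1n_2$, $1\leq r\leq\min(n_1,n_2)$, and $d=r(n_1+n_2)$. The entry of $\Z$ at $\omega\in\I$ is $Z_\omega$. We set $\|\Z\|_{L_p}=(N^{-1}\sum_\omega|Z_\omega|^p)^{1/p}$, so that $\|\Z\|_{L_2}=\|\Z\|_{\mathrm F}/\sqrt N$. Scalar functions act on matrices entrywise. The integral of $v$ with respect to a measure $\mu$ is $\mu[v]$. We write $\log_+x=\max\{0,\log x\}$, and $\triangle$ denotes symmetric difference. The letters $C$ and $c$ denote positive universal constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide only such constants.

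\section{Sharp Quasi-Isometry for Quantized Matrix Completion}
We first describe the quantizer through its thresholds and fix the sampling model. We then state the covering lemma, the embedding, and the recovery bounds.

\subsection{Scalar Quantization}
For $\Delta>0$ and a dither $\tau$ uniform on $[-\Delta/2,\Delta/2]$, let
\begin{equation}
\Q_{\Delta,\tau}(x)=\Delta\Big(\Big\lfloor\frac{x+\tau}{\Delta}\Big\rfloor+\frac12\Big).
\end{equation}
This function jumps at the \emph{thresholds} $\Theta_\tau=\Delta\mathbb Z-\tau$. For $x\leq y$,
\begin{equation}\label{count}
\Q_{\Delta,\tau}(y)-\Q_{\Delta,\tau}(x)=\Delta\,\big|\Theta_\tau\cap(x,y]\big|.
\end{equation}
The count in \eqref{count} is $\lfloor(y-x)/\Delta\rfloor$ plus a Bernoulli variable, and its mean is $(y-x)/\Delta$. Thus \eqref{count} has mean $y-x$ and always lies within $\Delta$ of $y-x$.

\subsection{Quantized Matrix Completion}
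The unknown matrix belongs to
\begin{equation}
\K=\big\{\X\in\R^{n_1\times n_2}:\operatorname{rank}(\X)\leq r,\ \max_\omega|X_\omega|\leq\alpha\big\}.
\end{equation}
We observe $\Q_{\Delta,\tau_k}(X_{\omega_k})$ for $k\in[m]$. The dithers are independent of each other and of the positions. \emph{Uniform sampling} means that $\omega_1,\dots,\omega_m$ are drawn uniformly from $\I$, either with or without replacement. Define
\begin{equation}
f_{\X,\Y}(\omega,\tau)=\big|\Q_{\Delta,\tau}(X_\omega)-\Q_{\Delta,\tau}(Y_\omega)\big|,
\qquad
\D(\X,\Y)=\frac1m\sum_{k=1}^m f_{\X,\Y}(\omega_k,\tau_k).
\end{equation}

\begin{definition}
Matrices $\X,\Y\in\K$ are \emph{consistent} if $\D(\X,\Y)=0$. For $1\leq p<\infty$ and $\beta\geq0$, the \emph{consistency width} at level $\beta$ is
\begin{equation}
W_p(\beta)=\sup\big\{\|\X-\Y\|_{L_p}:\X,\Y\in\K,\ \D(\X,\Y)\leq\beta\big\}.
\end{equation}
\end{definition}

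The largest diameter of a cell is $W_p(0)$. Positive levels describe corrupted data. If the quantized samples are altered arbitrarily, by at most $\beta/2$ on average, then any least absolute deviation fit over $\K$ has error at most $W_p(\beta)$, by the triangle inequality.

\subsection{Quasi-Isometric Quantized Embedding}
To separate large entries of the error from small ones, we use the losses
\begin{equation}
\psi_t(z)=\frac{z^2}{t+|z|}\quad(t>0),\qquad\psi_0(z)=|z|.
\end{equation}
The function $\psi_t$ is comparable to $|z|$ above the scale $t$ and to $z^2/t$ below it.

\begin{lemma}\label{cover}
Let $t\geq0$, $s>0$, and $\rho\in(0,1]$, and let $\mu$ be any finite measure on $\I$. Let $\mathcal T$ be a set of matrices $\Z$ of rank at most $2r$ with $\mu[\psi_t(\Z)]\leq s$. There is a subset $\mathcal T_0\subset\mathcal T$ of size at most $(C/\rho)^{18d}$ such that every $\Z\in\mathcal T$ has some $\Z^0\in\mathcal T_0$ with
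\begin{equation}\label{close}
\mu\big[\psi_t(\Z-\Z^0)+|\psi_t(\Z)-\psi_t(\Z^0)|\big]\leq\rho s.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{appcover}. The bound does not depend on $\mu$, $s$, or $t$, which lets us apply it to the empirical measure of the sample at every scale.

\begin{proposition}\label{embed}
Let $\varepsilon\in(0,1]$ and $u\geq1$. Under uniform sampling, with probability at least $1-16e^{-u}$, all $\X,\Y\in\K$ satisfy
\begin{equation}\label{emb}
\big|\D(\X,\Y)-\|\X-\Y\|_{L_1}\big|\leq\varepsilon\|\X-\Y\|_{L_1}
+\frac{C}{\varepsilon m}\Big((\alpha+\Delta)(d+u)+\Delta d\log_+\frac{\varepsilon^2\alpha m}{\Delta d}\Big).
\end{equation}
\end{proposition}

Taking $u=\varepsilon^2m$ and using $\log_+x\leq x$ gives the bound in \eqref{old} as soon as $m\geq d/\varepsilon^2$, with no logarithm. For recovery it is better to keep $\varepsilon$ constant, since the additive term then decays almost like $1/m$. The next proposition refines the lower half of \eqref{emb} scale by scale.

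\begin{proposition}\label{scales}
Let $u\geq1$. Under uniform sampling, with probability at least $1-6e^{-u}$, all $\X,\Y\in\K$ and all $t\in(0,\alpha]$ satisfy
\begin{equation}\label{sc}
\|\psi_t(\X-\Y)\|_{L_1}\leq2\D(\X,\Y)+\frac Cm\Big((\alpha+\Delta)(d+u)+\Delta d\log\frac\alpha t\Big).
\end{equation}
\end{proposition}

Both propositions are proved in Appendix~\ref{appembed}. To state the main result, put
\begin{equation}
\Lambda_p=1+\min\Big\{\frac1{p-1},\ \log_+\frac{\alpha m}{\Delta d}\Big\},
\qquad
\Psi_p=(\alpha+\Delta\Lambda_p)\frac dm,
\end{equation}
where $1/(p-1)=\infty$ if $p=1$.

\begin{theorem}\label{main}
\emph{(a)} Let $u\geq1$. Under uniform sampling, with probability at least $1-6e^{-u}$, all $\X,\Y\in\K$ and all $p\in[1,\infty)$ satisfy
\begin{equation}\label{upper}
\|\X-\Y\|_{L_p}^p\leq C(2\alpha)^{p-1}\Big(\D(\X,\Y)+\Psi_p+(\alpha+\Delta)\frac um\Big).
\end{equation}

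\emph{(b)} Let $m\leq N/2$, and fix arbitrary positions $\omega_1,\dots,\omega_m$, with repetitions allowed. For each $p\in[1,\infty)$ and $\beta\geq0$, with probability at least $1-e^{-cd}$ over the dithers,
\begin{equation}\label{lower}
W_p(\beta)\geq c\,\alpha\min\Big\{1,\frac{\beta+\Psi_p}{\alpha}\Big\}^{1/p}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appmain}. Together, the two parts determine the width.

\begin{corollary}\label{exact}
Assume uniform sampling with $m\leq N/2$. For each $p\in[1,\infty)$ and $\beta\geq0$, with probability at least $1-7e^{-cd}$,
\begin{equation}
W_p(\beta)\asymp\alpha\min\Big\{1,\frac{\beta+\Psi_p}{\alpha}\Big\}^{1/p}.
\end{equation}
The cases $p=1$ and $p=2$ with $\beta=0$ read
\begin{equation}
W_1(0)\asymp\min\Big\{\alpha,\ \frac dm\Big(\alpha+\Delta\log\Big(e+\frac{\alpha m}{\Delta d}\Big)\Big)\Big\},
\qquad
W_2(0)\asymp\min\Big\{\alpha,\ \sqrt{\frac{\alpha(\alpha+\Delta)d}{m}}\Big\}.
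\end{equation}
\end{corollary}
\begin{IEEEproof}
Use Theorem~\ref{main}(a) with $u=d$, the trivial bound $W_p(\beta)\leq2\alpha$, and Theorem~\ref{main}(b) conditionally on the positions.
\end{IEEEproof}

We note three consequences for $2d\leq m\leq N/2$. First, with independent uniform dithers, no design of the positions beats uniform sampling by more than a constant factor. Second, $W_1(0)$ reaches its unquantized order $\alpha d/m$ exactly when $\Delta\lesssim\alpha/\log(m/d)$, that is, with about $\log_2\log(m/d)$ bits per sample. Third, if $\Psi_1\leq\alpha$, then the additive term in \eqref{emb} with $u=d$ and fixed $\varepsilon<1$ has optimal order, as one sees by inserting a consistent pair. We do not address its optimality as $\varepsilon\to0$.

The next theorem shows that the factor $\Lambda_p$ is the price of asking one set of dithers to serve all matrices.

\begin{theorem}\label{fixed}
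Assume uniform sampling.

\emph{(a)} Fix $\X\in\K$ and $u\geq1$. With probability at least $1-6e^{-u}$, all $\Y\in\K$ and all $p\in[1,\infty)$ satisfy
\begin{equation}\label{fix}
\|\X-\Y\|_{L_p}^p\leq C(2\alpha)^{p-1}\Big(\D(\X,\Y)+(\alpha+\Delta)\frac{d+u}m\Big).
\end{equation}

\emph{(b)} If $m\leq N/2$, every estimator $\widehat\X$ based on the positions, the dithers, and the quantized samples satisfies
\begin{equation}\label{minimax}
\sup_{\X\in\K}\E\|\widehat\X-\X\|_{L_p}^p\geq c\,\alpha^{p-1}\min\Big\{\alpha,(\alpha+\Delta)\frac dm\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appfixed}. Part (b) is a standard hypercube bound, included for comparison. It shows that every consistent solver attains the minimax order in every $L_p$ norm. For $p\geq2$ we have $\Lambda_p\leq2$, so by Theorem~\ref{main}(a) it does so for all matrices simultaneously.

\section{Error Analysis of One-Bit Matrix Completion}
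The one-bit case needs no separate argument. We identify it with a scalar quantizer and apply Theorem~\ref{main}.

\subsection{Dithered One-Bit Quantization}
Let $\zeta\geq\alpha$ and let the $\tau_k$ be independent and uniform on $[-\zeta,\zeta]$. The data are the signs $\operatorname{sgn}(X_{\omega_k}-\tau_k)$, with $\operatorname{sgn}(0)=1$. Let $d_{\mathrm H}(\X,\Y)$ be the number of samples at which $\X$ and $\Y$ give different signs. Almost surely, $\zeta\operatorname{sgn}(x-\tau_k)=\Q_{2\zeta,-\tau_k}(x)$ for all $|x|\leq\alpha$. This is therefore the previous model with
\begin{equation}\label{dict}
\Delta=2\zeta,\qquad\D(\X,\Y)=\frac{2\zeta}{m}\,d_{\mathrm H}(\X,\Y).
\end{equation}

\subsection{Error Recovery Guarantee}
\begin{theorem}\label{onebit}
Let $u\geq1$. Under uniform sampling, with probability at least $1-6e^{-u}$, all $\X,\Y\in\K$ satisfy
\begin{align}
\|\X-\Y\|_{\mathrm F}&\leq C\sqrt{\alpha\zeta\,n_1n_2\,\frac{d+u+d_{\mathrm H}(\X,\Y)}{m}},\label{frob}\\
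\|\X-\Y\|_{L_1}&\leq\frac{C\zeta}{m}\Big(d\log\Big(e+\frac{\alpha m}{\zeta d}\Big)+u+d_{\mathrm H}(\X,\Y)\Big).
\end{align}
\end{theorem}
\begin{IEEEproof}
Substitute \eqref{dict} into \eqref{upper} with $p=2$ and $p=1$, and use $\alpha\leq\zeta$.
\end{IEEEproof}

For $\alpha\asymp\zeta\asymp1$, a mean square error $\epsilon$ is thus guaranteed by $m\gtrsim d/\epsilon$ samples. Theorems~3 and~4 of \cite{EYS} require $d/\epsilon^2$ times a logarithm. In the Hamming term, their factor $\zeta^2$ is replaced by $\alpha\zeta$.

\begin{corollary}
Let $\zeta=\alpha$ and $2d\leq m\leq N/2$. Under uniform sampling, with probability at least $1-14e^{-cd}$,
\begin{equation}
W_2(0)\asymp\alpha\sqrt{\frac dm},\qquad W_1(0)\asymp\alpha\,\frac dm\log\frac md.
\end{equation}
\end{corollary}

This is Corollary~\ref{exact} with $\Delta=2\alpha$. The logarithm from sign-pattern counting is therefore necessary in mean absolute error and can be removed in Frobenius norm.

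\appendices
\section{Proof of Propositions~\ref{embed} and~\ref{scales}}\label{appembed}

\subsection{Two Reductions}\label{reduce}
Let $\mathcal S=\I\times[-\Delta/2,\Delta/2]$. An \emph{independent design of intensity} $m>0$ is a finite sequence of independent variables $\xi_k$, each equal to a point of $\mathcal S$ or to a blank, with the following property. If $\hat\nu$ is the counting measure of the non-blank points, then $\nu=\E\hat\nu$ is $m$ times the uniform probability measure on $\mathcal S$. Here $m$ need not be an integer. All functions are set to zero at the blank, and we put $\D(\X,\Y)=\hat\nu[f_{\X,\Y}]/m$. For fixed positions, the events below are semialgebraic in the dithers or countable combinations of such events, so they are measurable.

\emph{Independent designs suffice.} Sampling with replacement is such a design. For sampling without replacement, attach a dither to every entry and order the entries at random. Let $\Omega_j$ consist of the first $j$ entries, and let $J$ be an independent binomial variable with parameters $N$ and $m/N$. Then $\Omega_J$ contains each entry independently, so it is an independent design of intensity $m$. Since $m$ is a median of $J$ \cite{KB}, each of the events $J\leq m$ and $J\geq m$ has probability at least $1/2$. Because $f_{\X,\Y}\geq0$, a family of lower bounds on $\D$ that fails for $\Omega_m$ also fails for $\Omega_J$ when $J\leq m$. The same holds for upper bounds when $J\geq m$. Each one-sided statement therefore transfers with its failure probability doubled.

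\emph{The case $\Delta\leq2\alpha$ suffices.} Suppose $\Delta>2\alpha$. With probability $2\alpha/\Delta$, the grid $\Theta_\tau$ has exactly one point $\theta$ in $(-\alpha,\alpha]$, and this point is then uniform. Otherwise it has none. Replace $(\omega,\tau)$ by $(\omega,-\theta)$ in the first case and by a blank in the second. The result is an independent design with resolution $\Delta'=2\alpha$, intensity $m'=2\alpha m/\Delta$, and the same thresholds in $(-\alpha,\alpha]$. Since $\Delta'/m'=\Delta/m$, formula \eqref{count} shows that $\D$ is unchanged. Also $(\alpha+\Delta')/m'=3\Delta/(2m)$. Hence \eqref{emb}, \eqref{sc}, and \eqref{fix} for the new design imply the same bounds for the original one.

From now on we work with an independent design and $\Delta\leq2\alpha$. In particular, $0\leq f_{\X,\Y}\leq4\alpha$.

\subsection{Auxiliary Lemmas}
Let $\sigma_k$ be independent uniform signs. We use Dudley's inequality \cite[Sec.~8.1]{Ver} in the following form. Suppose $T\subset\R^n$ lies in the Euclidean ball of radius $R$ about the origin. Suppose also that for each $\rho\in(0,1]$ it can be covered by $(A/\rho)^V$ balls of radius $\rho R$, where $A\geq e$ and $V\geq1$. Then
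\begin{equation}\label{dudley}
\E\sup_{x\in T}\Big|\sum_k\sigma_kx_k\Big|\leq CR\sqrt{V\log A}.
\end{equation}

Call a class $\V$ of functions $\mathcal S\to[0,B]$ \emph{$(\Gamma,B)$-localized} if, for every finite sequence $x_1,\dots,x_n\in\mathcal S$ and every $s>0$,
\begin{equation}\label{loc}
\E\sup\Big\{\Big|\sum_k\sigma_kv(x_k)\Big|:v\in\V,\ \sum_kv(x_k)\leq s\Big\}\leq\sqrt{\Gamma s}.
\end{equation}
An empty supremum is zero. The following relative deviation bound is of a standard type \cite{BBM}. We prove it in Appendix~\ref{appdev} because our variables need not be identically distributed.

\begin{lemma}\label{dev}
Let $\V$ be $(\Gamma,B)$-localized, $\varepsilon\in(0,1]$, and $u\geq1$. With probability at least $1-4e^{-u}$,
\begin{equation}
|\hat\nu[v]-\nu[v]|\leq\varepsilon\nu[v]+\frac{C(\Gamma+Bu)}{\varepsilon}\qquad\text{for all }v\in\V.
\end{equation}
\end{lemma}

For $\X\in\K$, let $A_\X=\{(\omega,\theta)\in\I\times\R:\theta\leq X_\omega\}$. The next lemma is a known consequence of sign-pattern counting; compare \cite{SAJ}.

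\begin{lemma}\label{vc}
Let $\kappa$ be a measure on $\I\times\R$ of total mass at most $M$, and let $\gamma\in(0,1]$. There is a subset of $\K$ of size at most $(C/\gamma)^{8d}$ that contains, for every $\X\in\K$, a matrix $\X'$ with $\kappa(A_\X\triangle A_{\X'})\leq\gamma M$.
\end{lemma}
\begin{IEEEproof}
Writing $\X=\mathbf U\mathbf V^\top$ makes each $X_\omega-\theta$ a quadratic polynomial in $d$ variables. By Warren's theorem \cite{War}, $n\geq d$ such polynomials take at most $(8en/d)^d$ sign vectors with no zero coordinate. Suppose the sets $A_\X$ shatter $n$ points. After a small decrease of the thresholds, all $2^n$ such sign vectors occur. This is impossible for $n=8d$, because $64e<256$. So the VC dimension is less than $8d$. By Haussler's theorem \cite{Hau}, a class of VC dimension $V$ has a $\gamma$-net of size at most $e(V+1)(2e/\gamma)^V$ under any probability measure. Apply this to the normalization of $\kappa$.
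\end{IEEEproof}

Fix $t\in(0,\alpha]$, and choose a weight $w$, a loss $\psi$, and a constant $a_0$ in one of two ways:
\begin{equation}
\text{(i)}\ \ w=1,\ \psi=\psi_0,\ a_0=t;
\qquad\qquad
\text{(ii)}\ \ w(z)=\frac{|z|}{t+|z|},\ \psi=\psi_t,\ a_0=0.
\end{equation}
In both cases $0\leq w\leq1$ and
\begin{equation}\label{wprop}
\psi(z)=w(z)|z|,\qquad t\,w(z)^2\leq a_0+\psi(z),\qquad t\,(w(z)-w(z'))^2\leq\psi(z-z').
\end{equation}
In case (ii), the last inequality follows from the second and from $|w(z)-w(z')|\leq w(z-z')$. For $\X,\Y\in\K$ and $\Z=\X-\Y$, define the functions
\begin{equation}
a(\omega,\tau)=a_0+\psi(Z_\omega),\qquad g(\omega,\tau)=w(Z_\omega)f_{\X,\Y}(\omega,\tau).
\end{equation}
By \eqref{count}, $\nu[g]=m\|\psi(\Z)\|_{L_1}$ and $\nu[a]=ma_0+\nu[g]$.

\begin{lemma}\label{complex}
In either case, the class of all functions $a$ and $a+g$ is $(\Gamma_t,7\alpha)$-localized, where $\Gamma_t=Cd(\alpha+\Delta\log(\alpha/t))$.
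\end{lemma}
\begin{IEEEproof}
We have $0\leq a\leq3\alpha$ and $0\leq g\leq4\alpha$. Fix $s>0$ and points $x_k=(\omega_k,\tau_k)$ with counting measure $\mu$. We regard functions as vectors indexed by $k$, and we apply Lemma~\ref{cover} to the marginal of $\mu$ on $\I$.

First consider the pairs with $\mu[a]\leq s$. For $j\in\{1,2\}$, the vector $a_0+j\psi(\Z)$ has squared norm at most $4\mu[a^2]\leq12\alpha s$. Lemma~\ref{cover} with accuracy $\rho^2$ approximates these vectors, to squared distance $8\alpha\rho^2s$, by at most $(C/\rho)^{Cd}$ of them. By \eqref{dudley}, their expected Rademacher supremum is at most $C\sqrt{\alpha ds}$. The choice $j=1$ proves \eqref{loc} for the functions $a$.

Now consider the pairs with $\mu[a+g]\leq s$. Write
\begin{equation}
a+g=a_0+2\psi(\Z)+h,\qquad h=w(\Z)\,\eta_{\X,\Y},\qquad\eta_{\X,\Y}=f_{\X,\Y}-|\X-\Y|.
\end{equation}
The choice $j=2$ above handles everything except $h$. We have $|h|\leq|\eta_{\X,\Y}|\leq\Delta$ and $|h|\leq a+g$, so $\mu[h^2]\leq\Delta s$.

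We cover the vectors $h$ in two stages. Let $\gamma\in(0,1]$. By Lemma~\ref{cover}, each $\Z$ satisfies $\mu[\psi(\Z-\Z^0)]\leq\gamma s$ for one of at most $(C/\gamma)^{18d}$ centers $\Z^0$. Each center comes from a pair under consideration, so \eqref{wprop} gives $\mu[w(\Z^0)^2]\leq s/t$. For each center define
\begin{equation}
\kappa=\sum_kw(Z^0_{\omega_k})^2\;\delta_{\omega_k}\otimes
\Big(\mathrm{Leb}|_{(-\alpha,\alpha]}+\Delta\sum_{\theta\in\Theta_{\tau_k}\cap(-\alpha,\alpha]}\delta_\theta\Big).
\end{equation}
Its total mass is at most $6\alpha s/t$, and
\begin{equation}
\kappa(A_\X\triangle A_{\X'})=\mu\big[w(\Z^0)^2\big(|\X-\X'|+f_{\X,\X'}\big)\big].
\end{equation}
Let $\X'$ and $\Y'$ be the approximations of $\X$ and $\Y$ that Lemma~\ref{vc} provides for this measure. The triangle inequality gives
\begin{equation}
\mu\big[w(\Z^0)^2|\eta_{\X,\Y}-\eta_{\X',\Y'}|\big]\leq12\alpha\gamma s/t.
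\end{equation}
Using \eqref{wprop}, $|\eta|\leq\Delta$, and $\Delta\leq2\alpha$, we obtain
\begin{equation}
\begin{aligned}
\mu\big[(h-w(\Z^0)\eta_{\X',\Y'})^2\big]
&\leq2\Delta^2\mu\big[(w(\Z)-w(\Z^0))^2\big]+4\Delta\,\mu\big[w(\Z^0)^2|\eta_{\X,\Y}-\eta_{\X',\Y'}|\big]\\
&\leq52\,\alpha\Delta\gamma s/t.
\end{aligned}
\end{equation}
Choose $\gamma=\rho^2t/(52\alpha)$. Counting the triples $(\Z^0,\X',\Y')$ shows that the vectors $h$ are covered by $(C\alpha/(t\rho))^{Cd}$ balls of radius $\rho\sqrt{\Delta s}$. By \eqref{dudley}, their expected Rademacher supremum is at most $C\sqrt{\Delta ds\log(e\alpha/t)}$. Adding the two contributions proves the lemma.
\end{IEEEproof}

\subsection{Completion of the Proofs}
Apply Lemma~\ref{dev} with $\varepsilon/3$ to the class in Lemma~\ref{complex}, and write $g=(a+g)-a$. Since $\nu[a+g]+\nu[a]=3\nu[g]+2ma_0$, with probability at least $1-4e^{-u}$ all pairs satisfy
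\begin{equation}\label{both}
\Big|\frac{\hat\nu[g]}m-\|\psi(\Z)\|_{L_1}\Big|\leq\varepsilon\|\psi(\Z)\|_{L_1}+\varepsilon a_0+\frac{C(\Gamma_t+\alpha u)}{\varepsilon m}.
\end{equation}

In case (i), $\hat\nu[g]/m=\D(\X,\Y)$. Take $t=\min\{\alpha,\Delta d/(\varepsilon^2m)\}$, so that $\varepsilon a_0\leq\Delta d/(\varepsilon m)$. This gives \eqref{emb}. Transferring its two sides as in Appendix~\ref{reduce} proves Proposition~\ref{embed}.

In case (ii), $\hat\nu[g]/m\leq\D(\X,\Y)$. For each $j\geq1$, use \eqref{both} with $\varepsilon=1/2$, with $t_j=\alpha e^{-j\alpha/\Delta}$, and with $u+j$ in place of $u$. Here $\Gamma_{t_j}\leq C\alpha dj$. Outside an event of probability at most $4\sum_{j\geq1}e^{-u-j}\leq3e^{-u}$, all $j$ and all pairs satisfy
\begin{equation}
\|\psi_{t_j}(\Z)\|_{L_1}\leq2\D(\X,\Y)+C\alpha(dj+u)/m.
\end{equation}
Given $t\in(0,\alpha]$, take $j=1+\lfloor(\Delta/\alpha)\log(\alpha/t)\rfloor$. Then $t_j\leq t$, so $\psi_t\leq\psi_{t_j}$. Also $\alpha j\leq\alpha+\Delta\log(\alpha/t)$. This gives \eqref{sc}, and the one-sided transfer proves Proposition~\ref{scales}.

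\section{Proof of Theorem~\ref{main}}\label{appmain}

\subsection{Upper Bound}
Work on the event of Proposition~\ref{scales}, and let $\Z=\X-\Y$. We prove \eqref{upper} with each of the two terms in the minimum that defines $\Lambda_p$.

For $|z|\leq2\alpha$ we have $|z|^p\leq(2\alpha)^{p-1}(\psi_t(z)+t)$. Using \eqref{sc} with $t=\min\{\alpha,\Delta d/m\}$ gives \eqref{upper} with $1+\log_+(\alpha m/(\Delta d))$ in place of $\Lambda_p$.

For $p>1$, let $T$ be a random scale in $(0,\alpha]$ with $\Prob(T\leq t)=(t/\alpha)^{p-1}$. Then $\E\log(\alpha/T)=1/(p-1)$, and for $|z|\leq2\alpha$,
\begin{equation}
\E\psi_T(z)\geq\frac23|z|\,\Prob\Big(T\leq\frac{|z|}2\Big)=\frac{2|z|^p}{3(2\alpha)^{p-1}}.
\end{equation}
Averaging \eqref{sc} over $t=T$ gives \eqref{upper} with $1+1/(p-1)$ in place of $\Lambda_p$. This proves part (a).

\subsection{Lower Bound}\label{blocks}
By transposition we may assume $n_1\geq n_2$, so $rn_1\geq d/2$. Given a real number $k\geq1/2$, let
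\begin{equation}
b=\min\{\lfloor kN/m\rfloor,\lfloor n_2/r\rfloor\}\geq1.
\end{equation}
Take the $rb$ columns with the fewest samples and split them into $r$ groups of $b$ columns. A \emph{block} is the intersection of a row with a group. The $rn_1$ blocks contain on average at most $mb/N\leq k$ samples. The fraction of all entries that they cover is
\begin{equation}\label{frac}
\frac{rb}{n_2}\geq\frac14\min\Big\{1,\frac{kd}m\Big\}.
\end{equation}
A matrix that is constant on each block and zero elsewhere has rank at most $r$.

Say that a block has a \emph{gap of length $t$} if some interval $(x,x+t]\subset(-\alpha,\alpha]$ contains no threshold of any sample in the block. Let $\X$ equal $x$ and $\Y$ equal $x+t$ on each such block, and let both vanish elsewhere. By \eqref{count}, this is a consistent pair in $\K$. Hence, if a fraction $\phi$ of the blocks have a gap of length $t$,
\begin{equation}\label{gap}
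W_p(0)^p\geq\frac\phi4\,t^p\min\Big\{1,\frac{kd}m\Big\}.
\end{equation}
Write $\Lambda=\Lambda_p$. We first prove \eqref{lower} for $\beta=0$, in two cases.

\emph{Case 1: $\Delta\Lambda\leq8\alpha$.} Take $k=1/2$. At least half of the blocks contain no sample, so \eqref{gap} holds with $\phi=1/2$ and $t=2\alpha$. Since $\Psi_p\leq9\alpha d/m$, this gives \eqref{lower}.

\emph{Case 2: $\Delta\Lambda>8\alpha$.} Take
\begin{equation}
t=\alpha e^{-\Lambda/2},\qquad k=\frac{\Delta\Lambda}{16t}\geq\frac12.
\end{equation}
Then $t\leq\Delta\Lambda e^{-\Lambda/2}/8\leq\Delta/2$, and $\min\{\alpha,\Delta\}/t\geq e^{\Lambda/2}\min\{1,8/\Lambda\}\geq e^{\Lambda/4}$. So $(0,\min\{\alpha,\Delta\}]$ contains $J\geq e^{\Lambda/4}/2$ disjoint half-open intervals of length $t$. A sample has a threshold in at most one of them, and in any given one with probability $t/\Delta$.

Consider a block with $n\leq2k$ samples. A given interval is free of thresholds with probability
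\begin{equation}
q=(1-t/\Delta)^n\geq e^{-4kt/\Delta}=e^{-\Lambda/4}.
\end{equation}
Two given intervals are both free with probability $(1-2t/\Delta)^n\leq q^2$. The number $F$ of free intervals thus satisfies $\E F=Jq\geq1/2$ and $\E F^2\leq Jq+(Jq)^2$. Therefore $\Prob(F>0)\geq(\E F)^2/\E F^2\geq1/3$.

At least half of the blocks contain at most $2k$ samples, and different blocks use independent dithers. By Hoeffding's inequality, with probability at least $1-e^{-cd}$, a fraction at least $1/12$ of all blocks have a gap of length $t$. Then \eqref{gap} gives
\begin{equation}\label{gap2}
W_p(0)^p\geq\frac{t^{p-1}}{48}\min\Big\{t,\frac{\Delta\Lambda d}{16m}\Big\}.
\end{equation}
Since $\Lambda(p-1)\leq p$, we have $t^{p-1}\geq\alpha^{p-1}e^{-p/2}$. If $\alpha m\leq\Delta d$, then $\Lambda=1$ and $t=\alpha e^{-1/2}$. Otherwise $\Lambda e^{\Lambda/2}\leq e^\Lambda\leq e\alpha m/(\Delta d)$, so $t\geq\Delta\Lambda d/(em)$. In both situations the minimum in \eqref{gap2} is at least $c\min\{\alpha,\Psi_p\}$, because $\Psi_p\leq\frac98\Delta\Lambda d/m$. Taking $p$-th roots gives \eqref{lower}.

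\emph{Positive $\beta$.} If $\beta\leq\Psi_p$ or $\Psi_p\geq\alpha$, then \eqref{lower} follows from $W_p(\beta)\geq W_p(0)$. Assume instead that $\Psi_p<\min\{\alpha,\beta\}$. The total number of thresholds in $(0,\alpha]$, over all samples, is a sum of independent Bernoulli variables, some of which may be constant. Its mean is $\alpha m/\Delta\geq d$. By Chernoff's bound, it is at most $2\alpha m/\Delta$ with probability at least $1-e^{-d/3}$.

Let $j=\lfloor n_2\min\{1,\beta/(2\alpha)\}\rfloor$. Then $j\geq1$, since $\beta\geq\alpha d/m\geq2\alpha/n_2$. Let $\X$ equal $\alpha$ on the $j$ columns with the fewest such thresholds and zero elsewhere. Then
\begin{equation}
\D(\X,\mathbf0)\leq\frac{2\alpha j}{n_2}\leq\beta,\qquad
\|\X\|_{L_p}^p=\frac{\alpha^pj}{n_2}\geq\frac{\alpha^p}4\min\Big\{1,\frac\beta\alpha\Big\}.
\end{equation}
Since $\beta+\Psi_p\leq2\beta$, this proves part (b).

\section{Proof of Theorem~\ref{fixed}}\label{appfixed}
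\emph{Part (a).} We combine Lemma~\ref{cover} with a device from the theory of $\varepsilon$-nets \cite{MDG,KZ}: take a packing, and apply the VC bound inside each of its members. It suffices to treat $p=1$. By Appendix~\ref{reduce}, we may assume an independent design and $\Delta\leq2\alpha$.

For $j\geq1$, let $s_j=2^jK\alpha(d+u)/m$, where $K$ is a large universal constant. Consider the shell
\begin{equation}
\mathcal K_j=\{\Y\in\K:s_j/2<\|\X-\Y\|_{L_1}\leq s_j\}.
\end{equation}
Apply Lemma~\ref{cover} to $\X-\mathcal K_j$, with $t=0$ and the uniform probability measure. It shows that $\mathcal K_j$ contains an $(s_j/4)$-net in $L_1$ of size at most $e^{C_1d}$.

Fix a point $\Y^0$ of this net and put $f_0=f_{\X,\Y^0}$. For $\Y\in\K$, define
\begin{equation}
c_\Y(\omega,\tau)=\Delta\,\big|\{\theta\in\Theta_\tau:(\omega,\theta)\in(A_\X\triangle A_\Y)\cap(A_\X\triangle A_{\Y^0})\}\big|.
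\end{equation}
A threshold that separates $X_\omega$ from $Y^0_\omega$ also separates $X_\omega$ from $Y_\omega$ or $Y_\omega$ from $Y^0_\omega$. Hence
\begin{equation}\label{common}
f_0-f_{\Y,\Y^0}\leq c_\Y\leq\min\{f_0,f_{\X,\Y}\}.
\end{equation}

The class $\{f_0+c_\Y:\Y\in\K\}$ contains $f_0$, because $c_\X=0$. We claim that it is $(C\alpha d,8\alpha)$-localized. Fix points $(\omega_k,\tau_k)$ with counting measure $\mu$. If $\mu[f_0]>s$, the supremum in \eqref{loc} is empty. Otherwise, let $\kappa$ place mass $\Delta$, for each $k$, at every point $(\omega_k,\theta)\in A_\X\triangle A_{\Y^0}$ with $\theta\in\Theta_{\tau_k}$. Its total mass is $\mu[f_0]\leq s$, and
\begin{equation}
\mu[(c_\Y-c_{\Y'})^2]\leq4\alpha\,\kappa(A_\Y\triangle A_{\Y'}).
\end{equation}
The claim follows from Lemma~\ref{vc} and from \eqref{dudley} with $R=\sqrt{8\alpha s}$.

Apply Lemma~\ref{dev} to each of these classes, with $\varepsilon=1/24$ and with $u+j+C_1d$ in place of $u$. The total failure probability over all shells and net points is at most $3e^{-u}$. Let $\Y\in\mathcal K_j$, and let $\Y^0$ be a net point within $s_j/4$ of it. By \eqref{common}, $ms_j/4\leq\nu[c_\Y]\leq\nu[f_0]\leq ms_j$. Writing $c_\Y=(f_0+c_\Y)-f_0$, we obtain
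\begin{equation}
m\D(\X,\Y)\geq\hat\nu[c_\Y]\geq\frac{ms_j}4-\frac{3ms_j}{24}-C\alpha(d+u+j)\geq\frac{ms_j}{16},
\end{equation}
provided $K$ is large enough. So $\|\X-\Y\|_{L_1}\leq16\D(\X,\Y)$ on every shell. A matrix $\Y$ outside all the shells satisfies $\|\X-\Y\|_{L_1}\leq K\alpha(d+u)/m$. This proves part (a).

\emph{Part (b).} We use Assouad's argument \cite{Tsy}. Form the blocks of Appendix~\ref{blocks} from the first $rb$ columns, with $k=\frac12\max\{1,\Delta/(2\alpha)\}$. Let $\X$ take independent uniform values $\pm\alpha$ on the blocks and vanish elsewhere. Call a sample informative if it has a threshold in $(-\alpha,\alpha]$. The expected number of informative samples in a block is $(mb/N)\min\{1,2\alpha/\Delta\}\leq1/2$. So with probability at least $1/2$ the block contains none. In that case its sign is uniform given all the data, and by convexity each of its entries contributes at least $\alpha^p$ to the conditional expectation of $\sum_\omega|\widehat X_\omega-X_\omega|^p$. By \eqref{frac}, the average risk is at least $\frac18\alpha^p\min\{1,kd/m\}$. Since $k\geq(\alpha+\Delta)/(6\alpha)$, this proves \eqref{minimax}.

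\section{Proof of Lemma~\ref{cover}}\label{appcover}
For each member of a separated family, we construct a polynomial of low degree that equals $1$ there and is small at all other members. These polynomials are linearly independent, which limits the size of the family.

Rescale $\mu$ so that $s=1$. Write $\psi=\psi_t$, and view matrices as vectors $x=(x_i)_{i\in\I}$. The function $\psi$ is even and convex. It satisfies $\psi(z)\leq z\psi'(z)\leq2\psi(z)$ for $z\neq0$, and $\psi(\lambda z)$ lies between $\lambda\psi(z)$ and $\lambda^2\psi(z)$ for $\lambda\geq0$. Define the symmetric quantity
\begin{equation}
\delta(x,y)=\mu\big[\psi(x-y)+|\psi(x)-\psi(y)|\big].
\end{equation}
It suffices to bound the size of a finite family in $\mathcal T$ whose distinct members satisfy $\delta(x,y)>\rho$, since a maximal such family satisfies \eqref{close}.

Let $\gamma=\rho/22$. Split the family into at most $26\gamma^{-3}$ groups, in each of which the values $\mu[\psi(x)]$ differ by at most $\gamma^3/25$. Fix a group of size $M\geq2$.

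\emph{Step 1: separated points differ by a fixed ratio on a set of substantial weight.} For distinct $x,y$ in the group, let $H=\{i:|y_i-x_i|>\gamma|x_i|\}$. We claim that
\begin{equation}\label{heavy}
\sum_{i\in H}\mu_i\psi(x_i)>\gamma.
\end{equation}
Suppose not. For $i\notin H$ we have $\psi(x_i-y_i)\leq\gamma\psi(x_i)$ and $|\psi(x_i)-\psi(y_i)|\leq3\gamma\psi(x_i)$. These indices therefore contribute at most $4\gamma$ to $\delta(x,y)$. Moreover,
\begin{equation}
\sum_{i\in H}\mu_i\psi(y_i)\leq\sum_{i\in H}\mu_i\psi(x_i)+3\gamma+\frac{\gamma^3}{25}\leq5\gamma.
\end{equation}
Since $\psi(x_i-y_i)\leq2\psi(x_i)+2\psi(y_i)$, the indices in $H$ contribute at most $3(\gamma+5\gamma)$. Thus $\delta(x,y)\leq22\gamma=\rho$, a contradiction.

\emph{Step 2: a random affine function.} Fix $x$ in the group. For each $i$ with $x_i\neq0$, let $\pi_i=\frac12\mu_ix_i\psi'(x_i)$. Then $\pi_i\geq\frac12\mu_i\psi(x_i)$ and $\sum_i\pi_i\leq1$. Define a random affine function $L$ by
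\begin{equation}
L(y)=\frac12\Big(1+\frac{y_i}{x_i}\Big)\quad\text{with probability }\pi_i,
\end{equation}
and $L\equiv1$ with the remaining probability. Always $L(x)=1$. We claim that every other $y$ in the group satisfies
\begin{equation}\label{contract}
\E|L(y)|^{1/2}\leq1-\frac{\gamma^3}{200}.
\end{equation}

For $R\in\R$, put $\chi(R)=(3+|R|)/4-|(1+R)/2|^{1/2}$. If $R\geq0$, then $\chi(R)=\frac12(\sqrt{(1+R)/2}-1)^2$. If $-1\leq R<0$, then $\chi(R)\geq3/4-1/\sqrt2>1/50$. If $R<-1$, the inequality $\sqrt z\leq(1+z)/2$ gives $\chi(R)\geq1/2$. Since $|\sqrt{1\pm\gamma/2}-1|\geq\gamma/5$, it follows that $\chi\geq0$ everywhere and that $\chi(R)\geq\gamma^2/50$ whenever $|R-1|>\gamma$.

Let $R_i=y_i/x_i$. With sums taken over the indices where $x_i\neq0$,
\begin{equation}\label{expand}
\E|L(y)|^{1/2}=1+\frac14\sum_i\pi_i(|R_i|-1)-\sum_i\pi_i\chi(R_i).
\end{equation}
By the convexity and nonnegativity of $\psi$,
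\begin{equation}
\sum_i\pi_i(|R_i|-1)=\frac12\sum_i\mu_i\psi'(|x_i|)(|y_i|-|x_i|)
\leq\frac12\big(\mu[\psi(y)]-\mu[\psi(x)]\big)\leq\frac{\gamma^3}{50}.
\end{equation}
By \eqref{heavy}, the last sum in \eqref{expand} is at least $\gamma^3/100$. This proves \eqref{contract}.

\emph{Step 3: linear independence.} Let $k=\lceil200\gamma^{-3}\log M\rceil$, and let $P_x$ be the product of $k$ independent copies of $L$. By \eqref{contract},
\begin{equation}
\E\sum_{y\neq x}|P_x(y)|^{1/2}\leq\frac{M-1}M<1,
\end{equation}
where $y$ ranges over the group. Fix a realization for which the sum is less than $1$. Each term is then less than $1$, so $\sum_{y\neq x}|P_x(y)|<1=P_x(x)$. Doing this for every $x$ produces a strictly diagonally dominant, and hence invertible, $M\times M$ matrix $[P_x(y)]$.

Every matrix of rank at most $2r$ is a value of the quadratic map $\Phi(\mathbf U,\mathbf V)=\mathbf U\mathbf V^\top$, which has $D=2d$ variables. The polynomials $P_x\circ\Phi$ are therefore linearly independent, and their degrees are at most $2k$. Consequently,
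\begin{equation}
M\leq\binom{D+2k}{D}\leq\Big(e\Big(1+\frac{2k}D\Big)\Big)^D.
\end{equation}
Set $v=(\log M)/D$. The last inequality gives
\begin{equation}
e^v\leq e(3+400\gamma^{-3}v)\leq400e\gamma^{-3}(1+v)\leq800e\gamma^{-3}e^{v/2}.
\end{equation}
Hence $M\leq(800e\gamma^{-3})^{2D}$. Multiplying by the number of groups gives the bound $(C/\rho)^{18d}$.

\section{Proof of Lemma~\ref{dev}}\label{appdev}
Put $G=\Gamma+Bu$ and $\gamma=\varepsilon/11$. Let $(\xi_k')$ be an independent copy of the design, with counting measure $\hat\nu'$. Define
\begin{equation}
S(v)=\hat\nu[v]+\hat\nu'[v],\qquad R(v)=\sum_k\sigma_k\big(v(\xi_k)-v(\xi_k')\big).
\end{equation}
Condition on both samples, and let $s_j=12\cdot2^jG/\gamma^2$ for $j\geq0$. By \eqref{loc}, applied to each sample, the supremum of $|R(v)|$ over $\{v:S(v)\leq s_j\}$ has mean at most $2\sqrt{\Gamma s_j}$. This supremum is a convex function of the signs with Lipschitz constant at most $\sqrt{Bs_j}$. A convex $\lambda$-Lipschitz function of independent signs exceeds its mean by $z$ with probability at most $e^{-z^2/(8\lambda^2)}$ \cite[Thm.~6.10]{BLM}. So, except with probability $e^{-2^ju}$, the supremum is at most
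\begin{equation}
2\sqrt{\Gamma s_j}+\sqrt{8Bs_j2^ju}\leq\sqrt{12\cdot2^jGs_j}=\gamma s_j.
\end{equation}
A union bound over $j$ shows that, except with probability $2e^{-u}$, every $v$ satisfies $|R(v)|\leq2\gamma S(v)+12G/\gamma$. Exchanging $\xi_k$ with $\xi_k'$ preserves both the joint law and $S(v)$. Hence, except with probability $2e^{-u}$,
\begin{equation}\label{ghost}
|\hat\nu[v]-\hat\nu'[v]|\leq2\gamma S(v)+12G/\gamma\qquad\text{for all }v\in\V.
\end{equation}

For a given $v$, write $x=|\hat\nu[v]-\nu[v]|$ and $y=|\hat\nu'[v]-\nu[v]|$. The variance of $\hat\nu'[v]$ is at most $B\nu[v]$. By Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}\label{cheb}
y\leq\sqrt{2B\nu[v]}\leq\gamma\nu[v]+\frac B{2\gamma}.
\end{equation}
Inequality \eqref{ghost} implies $x\leq y+2\gamma(2\nu[v]+x+y)+12G/\gamma$. Since $\gamma\leq1/4$, \eqref{ghost} and \eqref{cheb} together give
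\begin{equation}\label{final}
x\leq3y+8\gamma\nu[v]+24G/\gamma\leq11\gamma\nu[v]+26G/\gamma.
\end{equation}
Suppose the first sample admits a $v$ for which $x$ exceeds the right side of \eqref{final}. For this $v$, inequality \eqref{cheb} holds with conditional probability at least $1/2$, and then \eqref{ghost} fails. Such first samples therefore have probability at most $4e^{-u}$, which proves the lemma.

\begin{thebibliography}{99}
\bibitem{CR} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.
\bibitem{DPBW} M.~A. Davenport, Y.~Plan, E.~van~den Berg, and M.~Wootters, ``1-bit matrix completion,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{J16} L.~Jacques, ``Error decay of (almost) consistent signal estimations from quantized Gaussian random projections,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{J17} L.~Jacques, ``Small width, low distortions: Quantized random embeddings of low-complexity sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
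\bibitem{CY} J.~Chen and M.~Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951.
\bibitem{EYS} A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``From quasi-isometric embeddings to finite-volume property: A theoretical framework for quantized matrix completion,'' arXiv:2311.05052.
\bibitem{EYS0} A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``Matrix completion from one-bit dither samples,'' arXiv:2310.03224.
\bibitem{CWNW} J.~Chen, C.-L. Wang, M.~K. Ng, and D.~Wang, ``High dimensional statistical estimation under uniformly dithered one-bit quantization,'' arXiv:2202.13157.
\bibitem{CNW} J.~Chen, M.~K. Ng, and D.~Wang, ``Quantizing heavy-tailed data in statistical estimation: (Near) minimax rates, covariate quantization, and uniform recovery,'' arXiv:2212.14562.
\bibitem{SAJ} N.~Srebro, N.~Alon, and T.~Jaakkola, ``Generalization error bounds for collaborative prediction with low-rank matrices,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~17, 2004.
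\bibitem{War} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.
\bibitem{ZK} Y.~Zhang and J.~Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116.
\bibitem{BP} S.~Basu and L.~Parida, ``Bounds on the realizations of zero-nonzero patterns and sign conditions of polynomials restricted to varieties and applications,'' arXiv:2411.11729.
\bibitem{RBG} L.~R\'onyai, L.~Babai, and M.~K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~14, 2001.
\bibitem{Alon} N.~Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol.~18, 2009.
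\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{BBM} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson, ``Local Rademacher complexities,'' \emph{Ann. Statist.}, vol.~33, 2005.
\bibitem{KB} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist. Neerlandica}, vol.~34, 1980.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Hau} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~69, 1995.
\bibitem{MDG} N.~H. Mustafa, K.~Dutta, and A.~Ghosh, ``A simple proof of optimal epsilon nets,'' \emph{Combinatorica}, vol.~38, 2018.
\bibitem{KZ} A.~Kupavskii and N.~Zhivotovskiy, ``When are epsilon-nets small?'' arXiv:1711.10414.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
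\end{thebibliography}

\end{document}
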